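\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Eval}{\textsc{Eval}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Linear Programs Inside Color Images:\\ A Dichotomy for Vector and Matrix Optimal Mass Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ryu, Chen, Li, and Osher gave one parallel first-order method for scalar, vector, and matrix optimal mass transport (OMT). We ask how far it can be improved. We work on the unit square with a fixed number $k\ge2$ of channels, any of their six spatial norms, and any norm on the flux between channels. Pixels are point masses. First, we prove a dichotomy. Each such model is either a scalar transport problem on $k$ copies of the square, or is universal: the distance between two $n\times n$ images tests the feasibility of a dense linear program with $0/1$ coefficients and $\Theta(n)$ variables and equations, with polynomial loss of accuracy. Every matrix model is universal, as is one of their RGB models. Second, for models with algebraic parameters, and assuming $\mathrm{PSPACE}\ne\mathrm{EXP}$, the distance can be computed to accuracy $\varepsilon$ in deterministic parallel time polylogarithmic in $n/\varepsilon$ exactly in the scalar case. Third, a high-accuracy almost-linear-time method for any universal model with algebraic parameters would give one for dense zero-sum games.
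\end{abstract}

\section{Introduction}

The Wasserstein-1 distance between scalar images is a network flow problem, and its algorithmic theory rests on this fact. It can be computed to inverse-polynomial accuracy in polylogarithmic parallel time by bipartite matching \cite{MVV,FGT}. For the $\ell^1$ ground metric, it can be computed to high accuracy in almost-linear time \cite{CKL}.

Color and tensor images require more general models, which were introduced in \cite{CGT,CGNT}. Ryu, Chen, Li, and Osher \cite{RCLO} proved duality for these models and extended to them the GPU method of \cite{LROYG}. Their iteration has the same form in the scalar, vector, and matrix cases. However, it needs many sequential steps, and later preconditioned methods for flux problems \cite{JLLO} still have iteration bounds polynomial in $1/\varepsilon$. One may hope that the stronger scalar guarantees extend too. We determine when they can.

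Our first contribution is an unconditional embedding theorem. Apart from an explicit class of models that are scalar transport problems, every model with one of the spatial norms of \cite{RCLO} contains general linear programming. The program is written entirely into one image, and the other image is uniform. Each entry of the $0/1$ constraint matrix uses a bounded number of pixels.

Our second contribution is a classification of parallel complexity for models with algebraic parameters. Unless $\mathrm{PSPACE}=\mathrm{EXP}$, the scalar class is exactly the class with polylogarithmic-depth algorithms. For images described by circuits, all the other models are EXP-hard, with no assumption. The two RGB examples in \cite[Section 8.1]{RCLO} fall on opposite sides of this classification.

Our third contribution concerns total work. Outside the scalar class, a high-accuracy method for $n\times n$ images computes the value of dense $n\times n$ zero-sum games in the same time, up to logarithmic factors.

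The closest earlier results show that certain finite problems are as hard as linear programming. They cover two-commodity flow \cite{Itai,DKZ}, three-way transportation \cite{DO}, and local marginal polytopes \cite{PW}; see \cite{KZ} for an analogue for linear systems. We borrow their plan of simulating equations by coupled flows. Their instances specify which variables interact, through a graph, capacities, or vanishing marginals. In OMT the cost is the same at every point, there are no capacities, and flux may take any route through the continuum. Our main task is to make the densities alone enforce a network. The fast multicommodity algorithms of \cite{CY} require superlinear costs and do not apply here. We know of no earlier hardness result for vector or matrix-OMT.

Section~\ref{s:models} defines the models and states the results. Section~\ref{s:proof} proves the embedding theorem. Section~\ref{s:prelim} collects the tools from which Section~\ref{s:alg} derives the complexity bounds, and Section~\ref{s:examples} gives examples. The appendix treats the discretization of \cite{RCLO}.

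\section{Vector and matrix optimal mass transport}\label{s:models}

\subsection{Models}

Let $\Omega=[0,1]^2$ and $k\ge2$. Let $X$ be $\R^k$ or the space of Hermitian $k\times k$ matrices, with its standard real inner product and norm $|\cdot|$. Write $I$ for the all-ones vector or the identity matrix, and $\tr a=\ip Ia$.

A spatial flux takes values $u=(u_x,u_y)\in X^2$. Throughout, $\|\cdot\|_u$ is one of the six norms of \cite[Section 6.2]{RCLO}:
\begin{itemize}
\item for vectors or matrices, the Euclidean norm $\|u\|_2$, or the sum $\|u\|_1$ of the moduli of all entries;
\item for vectors, $\|u\|_{1,2}=\sum_{i=1}^k(u_{x,i}^2+u_{y,i}^2)^{1/2}$, summed over channels as described in \cite[Section 8.3]{RCLO};
\item for matrices, $\|u\|_{1,\mathrm{nuc}}=\|u_x\|_{\mathrm{nuc}}+\|u_y\|_{\mathrm{nuc}}$.
\end{itemize}

The flux between channels costs $\alpha\|\cdot\|_w$, where $\alpha>0$ and $\|\cdot\|_w$ is any norm. With a star denoting the dual norm, set
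\[
g(a)=\alpha^{-1}\|\nabla_{\mathcal G}a\|_{w*}
\qquad\text{or}\qquad
g(a)=\alpha^{-1}\|\nabla_{\mathbf L}a\|_{w*}.
\]
Here $\nabla_{\mathcal G}a$ lists the weighted differences $(a_i-a_j)/c_e$ over the edges of a connected graph, and $\nabla_{\mathbf L}a$ lists the commutators $L_sa-aL_s$. Under the standing assumptions of \cite{RCLO}, $g$ is a seminorm that vanishes exactly on $\R I$.

A \emph{model} is a triple $(X,\|\cdot\|_u,g)$. It is fixed, and all constants may depend on it. It is \emph{algebraic} if $g$ is semialgebraic with real algebraic coefficients. This includes all choices in \cite{RCLO} with algebraic $\alpha$, $c_e$, and $L_s$.

A Lipschitz map $\phi:\Omega\to X$ is \emph{feasible} if $\|\nabla\phi\|_{u*}\le1$ almost everywhere and $g(\phi)\le1$ everywhere. For an $X$-valued measure $f$ with $\tr f(\Omega)=0$, define the seminorm
\[
D(f)=\sup\Big\{\int_\Omega\ip{\phi}{df}\ :\ \phi\text{ is feasible}\Big\}.
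\]
The OMT distance between $\lambda^0$ and $\lambda^1$ is $D(\lambda^1-\lambda^0)$. This is the dual formulation in \cite[Theorems 1 and 3]{RCLO}, which we take as the definition.

An $n\times n$ \emph{image} is a measure of total trace one on $\{0,h,\dots,1\}^2$, where $h=1/(n-1)$, whose values are nonnegative vectors or positive semidefinite matrices.

Put $N(v)=\|(v,0)\|_u=\|(0,v)\|_u$. All six norms satisfy $N(\xi_1u_x+\xi_2u_y)\le|\xi|\,\|u\|_u$ for $\xi\in\R^2$. Writing $a\otimes\xi=(\xi_1a,\xi_2a)$, we get
\begin{equation}\label{e:cross}
\|a\otimes\xi\|_{u*}\le N_*(a)\,|\xi|.
\end{equation}
A feasible $\phi$ is 1-Lipschitz for $N_*$ along horizontal and vertical segments. Hence, for $v,\nu\in X$ with $\tr\nu=0$,
\begin{equation}\label{e:moves}
D\big(v(\delta_x-\delta_y)\big)\le N(v)\,\|x-y\|_1,
\qquad
D(\nu\delta_x)\le\sup_{g(a)\le1}\ip a\nu .
\end{equation}
In particular, $D(f)$ is at most a constant times the total variation of $f$.

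\subsection{Models of Kantorovich type}

For a vector model, $\rho_{ij}=\sup\{a_i-a_j:g(a)\le1\}$ is a metric on $\{1,\dots,k\}$, and
\begin{equation}\label{e:pair}
g(a)\ge\max_{i\ne j}\,|a_i-a_j|/\rho_{ij}.
\end{equation}
We say a model is of \emph{Kantorovich type} if it is a vector model, its spatial norm is $\|\cdot\|_1$ or $\|\cdot\|_{1,2}$, and equality holds in \eqref{e:pair} for all $a$.

In that case, $\phi$ is feasible exactly when $(x,i)\mapsto\phi_i(x)$ is 1-Lipschitz for the metric
\begin{equation}\label{e:ground}
\|x-y\|+\rho_{ij}\qquad\text{on }\Omega\times\{1,\dots,k\},
\end{equation}
where $\|\cdot\|$ is the $\ell^1$ or the Euclidean norm, respectively. By Kantorovich--Rubinstein duality \cite{Vil}, the OMT distance is then the scalar Wasserstein-1 distance for \eqref{e:ground}.

\subsection{Theoretical properties}

A \emph{standard program} of size $m$ consists of $A\in\{0,1\}^{m\times m}$, $b\in[-m,m]^m$, and $\kappa\in[0,1]^m$. Its infeasibility is
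\[
\delta=\min\{\|Ax-b\|_1\ :\ |x_j|\le\kappa_j\text{ for all }j\}.
\]
Lemma~\ref{l:standard} below puts integer systems of linear inequalities with bounded variables into this form.

\begin{theorem}\label{t:universal}
For every model not of Kantorovich type there is a constant $C_0$ with the following property. For every standard program of size $m$ and every $n\ge C_0m$, there are explicit $n\times n$ images $\lambda^0,\lambda^1$ and an explicit number $\tau$, independent of $A$ and $b$, such that
\[
D(\lambda^1-\lambda^0)\ \ge\ \tau+\delta^2/n^9,
\qquad\text{with equality if }\delta=0.
\]
The image $\lambda^0$ is uniform, and $\frac12\lambda^0\le\lambda^1\le\frac32\lambda^0$.
\end{theorem}

Let \Eval{} be the following problem: given two $n\times n$ images whose entries have real and imaginary parts in $Q^{-1}\Z$, compute their distance to within $1/Q$. We measure parallel time by the depth of Boolean circuits of bounded fan-in, constructible in polylogarithmic space. Write polyL for the class of languages decidable in polylogarithmic space.

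\begin{theorem}\label{t:parallel}
Fix an algebraic model.
\begin{enumerate}
\item[(a)] If it is of Kantorovich type, \Eval{} has deterministic circuits of depth $(\log nQ)^{O(1)}$ and size quasi-polynomial in $nQ$. With randomization, polynomial size suffices.
\item[(b)] Otherwise, deterministic circuits of depth $(\log nQ)^{O(1)}$ for \Eval{} would imply $\mathrm P\subseteq\mathrm{polyL}$, and hence $\mathrm{PSPACE}=\mathrm{EXP}$.
\end{enumerate}
\end{theorem}

In the \emph{succinct} form of \Eval, $n$ and $Q$ are written in binary, and each image is given by a Boolean circuit that maps a pixel's address to its value.

\begin{theorem}\label{t:succinct}
Fix an algebraic model.
\begin{enumerate}
\item[(a)] If it is of Kantorovich type, succinct \Eval{} can be solved in polynomial space.
\item[(b)] Otherwise, succinct \Eval{} is $\mathrm{EXP}$-hard. In particular, it has no deterministic polynomial-time algorithm.
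\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:time}
Fix an algebraic model not of Kantorovich type, and let $a\ge2$. If \Eval{} can be solved in time $n^a(\log nQ)^{O(1)}$, then the value of any $r\times r$ zero-sum game with payoffs in $[-1,1]$ can be computed to within $\varepsilon\in(0,\frac12)$ in time $r^a(\log(r/\varepsilon))^{O(1)}$.
\end{theorem}

\section{Universality proof}\label{s:proof}

We build an image whose optimal flux runs along many short segments. An additional current can travel along two consecutive segments for free, because it adds to the flux on one and cancels flux on the other. These free currents will be the variables of the program. The difficulty is to exclude all other routes, and we do this with a dual potential.

\subsection{Interpolation}

We first extend potentials from a lattice to the plane with no loss in the gradient bound. Call a point of $\Z^2$ even or odd according to the sum of its coordinates. Set $\beta=1/2000$ and $\sigma=\beta/4$.

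\begin{lemma}\label{l:interp}
Let $F:\Z^2\to X$ and $a\in X$. Suppose that
\[
N_*(F(p))\le\beta\ \text{ for even }p,\qquad
N_*(F(q)-a)\le\beta\ \text{ for odd }q,
\]
and that $N_*(F(q)-F(p))\le1$ whenever $|p-q|=1$. Then $F$ has a Lipschitz extension $\Phi:\R^2\to X$ with values in the convex hull of $F(\Z^2)$ and $\|\nabla\Phi\|_{u*}\le1$ almost everywhere.
\end{lemma}

\begin{proof}
The even points form a square lattice of spacing $\sqrt2$, and so do the odd points. Let $E$ and $O$ be the bilinear interpolants of $F$ on these two lattices. Their partial derivatives along the axes of these lattices have $N_*$-norm at most $\sqrt2\beta$. So $E$ and $O$ are $2\beta$-Lipschitz for $N_*$, and \eqref{e:cross} gives $\|\nabla E\|_{u*},\|\nabla O\|_{u*}\le3\beta$. Define
\[
\psi(x)=\tfrac12\big(1+\dist(x,\text{even points})-\dist(x,\text{odd points})\big).
\]

The plane is tiled by the squares that have a unit lattice edge as a diagonal. Fix one, with diagonal $[p,q]$ and $p$ even. In this tile, $p$ and $q$ are nearest even and odd points. Put $r=|x-p|$ and $r'=|x-q|$, both at most $1$. Then
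\[
\psi=\tfrac12(1+r-r'),\qquad 0\le\psi\le r,\qquad 0\le1-\psi\le r'.
\]
Let $\theta(x)$ be the sum of the angles at $p$ and $q$ of the triangle $pqx$. Differentiating gives
\[
|\nabla\psi|=\cos(\theta/2),\qquad |\nabla\theta|\le1/r+1/r'.
\]
Let $\chi=\min\{1,\max\{0,8\theta/\pi-1\}\}$, and define on the tile
\[
\widetilde E=(1-\chi)F(p)+\chi E,\qquad
\widetilde O=(1-\chi)F(q)+\chi O,\qquad
\Phi=(1-\psi)\widetilde E+\psi\widetilde O.
\]
This is a convex combination of values of $F$, and it tends to $F(p)$ at $p$ and to $F(q)$ at $q$. On the rest of the tile's boundary, $\theta\ge\pi/4$, so $\Phi=(1-\psi)E+\psi O$ there. Thus $\Phi$ is continuous on $\R^2$ and locally Lipschitz off $\Z^2$. It remains to bound its gradient.

Where $\theta<\pi/8$, we have $\nabla\Phi=(F(q)-F(p))\otimes\nabla\psi$, which has norm at most $1$ by \eqref{e:cross}. Where $\theta>\pi/8$, we have
\[
\nabla\Phi=(\widetilde O-\widetilde E)\otimes\nabla\psi
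+\chi\big((1-\psi)\nabla E+\psi\nabla O\big)+Y\otimes\nabla\chi,
\]
with $Y=(1-\psi)(E-F(p))+\psi(O-F(q))$. Here $N_*(\widetilde O-\widetilde E)\le1+4\beta$ and $N_*(Y)\le4\beta rr'$. Therefore
\[
\|\nabla\Phi\|_{u*}\le(1+4\beta)\cos\frac\pi{16}+3\beta+\frac{32}\pi\beta(r+r')
\le\cos\frac\pi{16}+28\beta<1.\qedhere
\]
\end{proof}

\subsection{Junctions}

Our network carries three materials $\mu_1,\mu_2,\mu_3\in X$. Their sum is either zero or a change of color that is optimal at a base potential $a_0$. This relation couples the three currents.

\begin{lemma}\label{l:junction}
Suppose the model is not of Kantorovich type. Then there are $a_0,z_1,z_2\in X$, a constant $K\ge1$, and, for $c=1,2,3$, vectors $a_c,v_c\in X$ and numbers $\gamma_c\ne0$, such that, with
\[
\mu_c=\gamma_cv_c,\qquad \nu=\mu_1+\mu_2+\mu_3,\qquad Z=\operatorname{span}\{z_1,z_2\},
\]
the following hold for $c=1,2,3$.
\begin{enumerate}
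\item[(J1)] $N(v_c)=N_*(a_c)=\ip{a_c}{v_c}=1$ and $N_*(a_c-a_1)\le\sigma$.
\item[(J2)] The inner products of $z_1$ with $\mu_1,\mu_2,\mu_3$ are $1,0,-1$. Those of $z_2$ are $0,1,-1$.
\item[(J3)] For all $z\in Z$,
\[
N_*(a_c+z)\le1+\ip z{v_c}+K|z|^2,\qquad g(a_0+z)\le1+K|z|^2.
\]
\item[(J4)] $g(a_0+sa_c)\le1$ for $0\le s\le1/K$.
\item[(J5)] $\tr\nu=0$, and $\ip a\nu\le\ip{a_0}\nu$ whenever $g(a)\le1$.
\end{enumerate}
For an algebraic model, all these data can be taken algebraic.
\end{lemma}

\begin{proof}
It suffices to check (J3) for small $z$, since seminorms grow linearly and $K$ may be enlarged.

\emph{Case 1: a matrix model, or a vector model with spatial norm $\|\cdot\|_2$.} There are linear maps $J,J':\R^2\to X$ with
\[
N(J\xi)=N_*(J'\xi)=|\xi|,\qquad \ip{J'\xi}{J\zeta}=\xi\cdot\zeta .
\]
For vectors, let both be the inclusion of the first two coordinates. For matrices, pad the following with zeros:
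\[
S\xi=\begin{bmatrix}\xi_1&\xi_2\\ \xi_2&-\xi_1\end{bmatrix},\qquad
T\xi=\begin{bmatrix}0&\xi_1+i\xi_2\\ \xi_1-i\xi_2&0\end{bmatrix}.
\]
Take $(J,J')$ to be $(S/\sqrt2,S/\sqrt2)$ for $\|\cdot\|_2$, $(S/2,S)$ for $\|\cdot\|_{1,\mathrm{nuc}}$, and $(T/2,T)$ for $\|\cdot\|_1$.

Choose $0<\omega\le\sigma/2$ with rational sine and cosine. Put
\[
\xi^1=(\cos\omega,\sin\omega),\qquad \xi^2=(\cos\omega,-\sin\omega),\qquad \xi^3=(1,0).
\]
Let $v_c=J\xi^c$, $a_c=J'\xi^c$, $\gamma=(1,1,-2\cos\omega)$, and $a_0=0$. Then $\nu=0$. Let $z_1,z_2$ be the images under $J'$ of the basis dual to $\xi^1,\xi^2$. The first bound in (J3) follows from $|\xi^c+\zeta|\le1+\xi^c\cdot\zeta+|\zeta|^2/2$. The other conditions are immediate.

\emph{Case 2: a vector model with spatial norm $\|\cdot\|_1$ or $\|\cdot\|_{1,2}$.} Now $N$ is the $\ell^1$ norm. By Alexandrov's theorem \cite{EG}, a finite convex function has a second-order Taylor expansion almost everywhere. So there is a dense set $\mathcal D$ of points at which $g$ is positive and has such an expansion. For an algebraic model, $g$ is $C^2$ on a dense open set by semialgebraic cell decomposition. We then take $\mathcal D$ to consist of rational points of that set, where $g$ and $\nabla g$ are algebraic.

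For $p\in\mathcal D$ and $\nu=\nabla g(p)$, convexity and homogeneity give
\begin{equation}\label{e:subgrad}
\ip p\nu=g(p),\qquad \ip a\nu\le g(a)\ \text{ for all }a,\qquad \tr\nu=0.
\end{equation}
Suppose $\nu$ has at most two nonzero entries. Then $\nu=t(e_i-e_j)$ with $t>0$, and \eqref{e:subgrad} gives $t\rho_{ij}\le1$. Hence $g(p)\le(p_i-p_j)/\rho_{ij}$, so equality holds in \eqref{e:pair} at $p$. This cannot happen at every $p\in\mathcal D$, because the model is not of Kantorovich type.

Fix $p\in\mathcal D$ for which $\nu$ has at least three nonzero entries, and let $a_0=p/g(p)$. By homogeneity, $g$ has a second-order expansion at $a_0$ with gradient $\nu$. Partition the support of $\nu$ into three nonempty sets. Let $\mu_c$ be the restriction of $\nu$ to the $c$th set, and let $s_c=\operatorname{sign}\mu_c$ entrywise. Put
\[
\gamma_c=-N(\mu_c),\qquad v_c=\mu_c/\gamma_c,\qquad
a_c=-s_c-(1-\sigma)\sum_{c'\ne c}s_{c'},
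\]
and $z_c=s_c/N(\mu_c)-s_3/N(\mu_3)$ for $c=1,2$.

Conditions (J1) and (J2) hold by inspection, and (J5) follows from \eqref{e:subgrad}. For small $z=t_1s_1+t_2s_2+t_3s_3$,
\[
N_*(a_c+z)=1-t_c=1+\ip z{v_c}.
\]
Finally, $\ip z\nu=0$ on $Z$ and $\ip{a_c}\nu<0$. The expansion of $g$ at $a_0$ therefore gives the second bound in (J3), and also (J4).
\end{proof}

\subsection{The network}

Fix a standard program. We label some unit edges of $\Z^2$ by $1$, $2$, or $3$, as in Figure~\ref{f:net}.
\begin{itemize}
\item For $r=1,\dots,2m$, \emph{row} $r$ is the path from $(0,r)$ to $(2m,r)$, oriented to the right. Its edges have label 1.
\item For $j=1,\dots,m$, \emph{loop} $j$ is the boundary of $[2j-1,2j]\times[0,2m+1]$, oriented upward on its left side. The edge from $(2j-1,2i-1)$ to $(2j-1,2i)$ has label 2 if $A_{ij}=1$. All other edges of the loop have label 3.
\end{itemize}

\begin{figure}[h]
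\centering
\begin{tikzpicture}[scale=0.7]
\foreach \r in {1,2,3,4} \draw[red,dashed,thick] (0,\r)--(4,\r);
\draw[blue,thick] (1,0) rectangle (2,5);
\draw[blue,thick] (3,0) rectangle (4,5);
\draw[green!50!black,line width=3.5pt] (1,1)--(1,2) (3,1)--(3,2) (3,3)--(3,4);
\node[left] at (0,1) {$-b_1$}; \node[left] at (0,2) {$b_1$};
\node[left] at (0,3) {$-b_2$}; \node[left] at (0,4) {$b_2$};
\node[below] at (1.5,0) {$\kappa_1$}; \node[below] at (3.5,0) {$\kappa_2$};
\end{tikzpicture}
\caption{The network for $x_1+x_2=b_1$, $x_2=b_2$. Labels 1, 2, and 3 are drawn dashed, thick, and thin.}
\label{f:net}
\end{figure}

A labeled edge $e$ has label $c(e)$, tail $e^-$, head $e^+$, and midpoint $e^\circ$. Give the bottom edge of loop $j$ the load $\ell_e=|\gamma_3|\kappa_j$. Give every other labeled edge the load $\ell_e=m\max_c|\gamma_c|$. Let $W=\{0,\dots,2m\}\times\{0,\dots,2m+1\}$.

For $x\in\frac12\Z^2$, write $[x]$ for the unit point mass at $2hx$. Take $C_0$ so large that $2h(2m+1)\le1$ and $2h\le1/K$. Define $f=f_0+f_1$, where
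\begin{align*}
f_0&=\sum_e\ell_e\,v_{c(e)}\big(2[e^\circ]-[e^-]-[e^+]\big)+\nu\sum_{p\in W}[p],\\
f_1&=\mu_1\sum_{i=1}^mb_i\big([0,2i]-[0,2i-1]\big).
\end{align*}
Then $f$ is supported on pixels, and $f(\Omega)=|W|\nu$ has trace zero. Set
\[
\tau_0=2h\sum_e\ell_e+|W|\ip{a_0}\nu .
\]
Note that $|W|=O(m^2)$, $\sum_e\ell_e=O(m^3)$, and $\ip{a_0}\nu\ge0$.

\subsection{Upper bound}\label{s:upper}

Suppose $Ax=b$ and $|x_j|\le\kappa_j$ for all $j$. We show that $D(f)\le\tau_0$.

Write $\partial e=[e^+]-[e^-]$ and $\pi_{ij}=[2j-1,2i]-[2j-1,2i-1]$. On loop $j$, put the current $\xi_e=x_j$ on edges of label 3 and $\xi_e=-x_j$ on edges of label 2. Since the loop is closed,
\[
\sum_{e\in\text{loop }j}\xi_e\mu_{c(e)}\partial e
=-x_j(\mu_2+\mu_3)\sum_iA_{ij}\pi_{ij}
=x_j(\mu_1-\nu)\sum_iA_{ij}\pi_{ij}.
\]
For each $(i,j)$ with $A_{ij}=1$, add the current $-x_j$ to row $2i$ and $x_j$ to row $2i-1$, between abscissas $0$ and $2j-1$. This contributes $x_j\mu_1([0,2i]-[0,2i-1]-\pi_{ij})$. Summing and using $Ax=b$, we obtain
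\[
f_1=\sum_e\xi_e\mu_{c(e)}\partial e+\nu\sum_{i,j}A_{ij}x_j\pi_{ij}.
\]
The $\pi_{ij}$ have disjoint supports, so the last term is $\nu\sum_{p\in W}w_p[p]$ with $|w_p|\le1$. Hence
\[
f=\sum_e\sum_\pm\big(\ell_e\mp\gamma_{c(e)}\xi_e\big)\,v_{c(e)}\big([e^\circ]-[e^\pm]\big)
+\sum_{p\in W}(1+w_p)\,\nu[p].
\]
We have $|\xi_e|\le m$ on every edge and $|\xi_e|\le\kappa_j$ on loop $j$. So the coefficients $\ell_e\mp\gamma_{c(e)}\xi_e$ and $1+w_p$ are nonnegative. Also $\sum_pw_p=0$. Subadditivity, \eqref{e:moves}, and (J5) now give $D(f)\le\tau_0$.

\subsection{Lower bound}

By the minimax theorem, there is $y\in[-1,1]^m$ with
\begin{equation}\label{e:farkas}
b\cdot y-\sum_j\kappa_j|(A^Ty)_j|=\delta.
\end{equation}
We turn $y$ into a feasible potential.

\paragraph{Values at the vertices.}
By (J2), the numbers $\ip z{\mu_c}$, $c=1,2,3$, sum to zero for $z\in Z$, and any two of them can be prescribed. Define $z:W\to Z$ by
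\begin{align*}
\ip{z(s,r)}{\mu_1}&=\begin{cases}y_i&\text{if }r=2i,\ 1\le i\le m,\\0&\text{otherwise,}\end{cases}\\
\ip{z(s,r)}{\mu_3}&=\begin{cases}\sum_{i:\,2i>r}A_{ij}y_i&\text{if }s=2j-1,\\0&\text{if $s$ is even.}\end{cases}
\end{align*}
Set $z=0$ on $\Z^2\setminus W$. Then $|z|=O(m)$. For a labeled edge, let $\Delta_e=z(e^+)-z(e^-)$. We have
\begin{equation}\label{e:jump}
|\ip{\Delta_e}{\mu_{c(e)}}|=\begin{cases}|(A^Ty)_j|&\text{if $e$ is the bottom edge of loop }j,\\0&\text{otherwise.}\end{cases}
\end{equation}
For labels 1 and 3, this follows directly from the definition. Along an edge of label 2, $\ip z{\mu_1}$ increases by $y_i$ and $\ip z{\mu_3}$ decreases by $y_i$, so $\ip z{\mu_2}$ is unchanged.

\paragraph{Values on the half-integer lattice.}
Let $0\le t\le t_0/m$, where $t_0>0$ is a small constant. Put $s_e=\frac t2|\ip{\Delta_e}{v_{c(e)}}|$, which is $O(t_0)$ and so at most $\frac12$. Define $F$ on $\frac12\Z^2$ by
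\[
F=\begin{cases}
t\,z(p)&\text{at a vertex }p\in\Z^2,\\
(1-s_e)a_{c(e)}+\frac t2\big(z(e^+)+z(e^-)\big)&\text{at the midpoint of a labeled edge }e,\\
(1-\sigma)a_1&\text{at the midpoint of any other edge,}\\
\sigma a_1&\text{at the center of a unit square.}
\end{cases}
\]
After dilation by 2, vertices and centers are the even points, and midpoints are the odd points. We check the hypotheses of Lemma~\ref{l:interp}.

Even values lie within $\sigma+O(t_0)\le\beta$ of $0$ in the norm $N_*$. By (J1), odd values lie within the same distance of $a_1$. For a labeled edge with label $c$, (J3) and homogeneity give
\[
N_*\big(F(e^\circ)-F(e^\pm)\big)
=N_*\big((1-s_e)a_c\mp\tfrac t2\Delta_e\big)
\le(1-s_e)+s_e+\tfrac K2t^2|\Delta_e|^2\le1+\eta,
\]
where $\eta=C_1m^2t^2$ for a large constant $C_1$. Moreover,
\[
N_*(a_c-\sigma a_1)\le1-\sigma+\sigma N_*(a_c-a_1)\le1-\sigma/2.
\]
So all other neighboring values differ by at most $1-\sigma/2+O(t_0)\le1$. Lemma~\ref{l:interp} therefore gives a map $\Phi$ with $\Phi(2x)=F(x)/(1+\eta)$ for $x\in\frac12\Z^2$.

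\paragraph{The channel constraint.}
Each value of $F/(1+\eta)$ has the form $sa_c+\zeta$, with $0\le s\le1$, $\zeta\in Z$, and $|\zeta|=O(mt)$. By convexity, (J3), and (J4),
\[
g(a_0+hsa_c+h\zeta)\le\tfrac12g(a_0+2hsa_c)+\tfrac12g(a_0+2h\zeta)
\le1+2Kh^2|\zeta|^2\le1+h\eta,
\]
provided $C_1$ is large enough. Since $\Phi$ takes values in the convex hull of these values, $g(a_0+h\Phi)\le1+h\eta$ everywhere. Thus
\[
\phi(x)=\frac{a_0+h\Phi(x/h)}{1+h\eta}
\]
is feasible.

\paragraph{The objective.}
Use $\ip z\nu=0$, \eqref{e:jump}, and \eqref{e:farkas}. Pairing $F$ with the coefficients of $f$ gives
\[
2\sum_e\ell_e(1-s_e)+t\,b\cdot y=2\sum_e\ell_e+t\delta .
\]
Since $\delta\le\|b\|_1\le m^2$, this quantity is $O(m^3)$. Consequently,
\[
D(f)\ge\frac1{1+h\eta}\bigg(|W|\ip{a_0}\nu+h\,\frac{2\sum_e\ell_e+t\delta}{1+\eta}\bigg)
\ge\tau_0+h\big(t\delta-C_2m^5t^2\big)
\]
for a constant $C_2\ge1/t_0$. The choice $t=\delta/(2C_2m^5)$ is admissible, and it yields
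\begin{equation}\label{e:gap}
D(f)\ge\tau_0+\frac{h\delta^2}{4C_2m^5}.
\end{equation}

\subsection{The images}

Every atom of $f$ has Euclidean norm at most $C_3m$, for an integer constant $C_3$. Let $\lambda^0$ equal $I/(kn^2)$ at each pixel, and set
\[
\vartheta=\frac1{2kC_3mn^2},\qquad \lambda^1=\lambda^0+\vartheta f,\qquad \tau=\vartheta\tau_0.
\]
Then $\lambda^1$ has total trace one and lies between $\frac12\lambda^0$ and $\frac32\lambda^0$. By \eqref{e:gap}, the distance exceeds $\tau$ by at least a positive constant times $\delta^2n^{-3}m^{-6}$. This is at least $\delta^2n^{-9}$ if $C_0$ is large. If $\delta=0$, Section~\ref{s:upper} gives equality. This proves Theorem~\ref{t:universal}.\qed

\section{Algorithmic preliminaries}\label{s:prelim}

\subsection{Linear inequalities}

Consider a system
\begin{equation}\label{e:lp}
By\le d,\qquad y\in[-1,1]^r,
\end{equation}
where $B\in\Z^{r\times r}$ and $d\in\Z^r$ have entries of modulus less than $2^q$. Rectangular systems can be padded with zeros. Call \eqref{e:lp} \emph{$\varepsilon$-infeasible} if every $y\in[-1,1]^r$ violates some inequality by more than $\varepsilon$. Put $R=r2^q$. The next lemma is the usual binary expansion argument; compare \cite{Itai,DKZ}.

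\begin{lemma}\label{l:standard}
There is a standard program of size $m=3rq+r$ such that $\delta=0$ if \eqref{e:lp} is feasible, and $\delta\ge\varepsilon/R^2$ if \eqref{e:lp} is $\varepsilon$-infeasible.
\end{lemma}

\begin{proof}
For $1\le j\le r$ and $0\le l<q$, take variables $y_{jl},y'_{jl},y''_{jl}\in[-2^l,2^l]$. Impose
\[
y_{jl}+y'_{jl}=0,\qquad y_{jl}+y''_{jl}=0,\qquad
y_{j,l+1}+y'_{jl}+y''_{jl}=0,
\]
the last only for $l<q-1$. For each $i$, take $s_i\in[-R,R]$ and impose $\Sigma_i+s_i=d_i-R$. Here $\Sigma_i$ has one term for each $(j,l)$ such that bit $l$ of $|B_{ij}|$ is one. That term is $y_{jl}$ if $B_{ij}>0$ and $y'_{jl}$ if $B_{ij}<0$. Dividing all variables and right-hand sides by $R$, and adding zero rows, gives a standard program.

A solution of \eqref{e:lp} extends by $y_{jl}=-y'_{jl}=-y''_{jl}=2^ly_j$ and $s_i=d_i-R-(By)_i$.

Conversely, take a point whose residuals before scaling have total modulus $R\delta$, and put $y_j=y_{j0}$. By induction, $|y_{jl}-2^ly_j|\le(2^l-1)R\delta$, and so $|y'_{jl}+2^ly_j|\le2^lR\delta$. Since $s_i\ge-R$,
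\[
(By)_i\le d_i+R\delta+r(2^q-1)R\delta\le d_i+R^2\delta.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:reduction}
Fix an algebraic model not of Kantorovich type, and let $1/\varepsilon$ be a positive integer. One can distinguish feasibility of \eqref{e:lp} from $\varepsilon$-infeasibility by comparing the answer to one instance of \Eval{} with a threshold. The instance has $n=O(rq)$ and $Q=(R/\varepsilon)^{O(1)}$. Given random access to $B$ and $d$, the threshold and any one pixel can be computed in time $(\log(R/\varepsilon))^{O(1)}$.
\end{lemma}

\begin{proof}
Combine Lemma~\ref{l:standard} with Theorem~\ref{t:universal}. In the two cases, the distance is $\tau$ or at least $\tau+G$, where $G=\varepsilon^2R^{-4}n^{-9}$. Each pixel depends on a bounded number of entries of $(A,b,\kappa)$. The number $\tau$ is an explicit function of $m$, $n$, and $\sum_j\kappa_j=r+3(1-2^{-q})$.

The data of Lemma~\ref{l:junction} are fixed algebraic numbers, so their digits can be computed in polynomial time. In the formula for $f$, replace $\ell_ev_{c(e)}$ and $b_i\mu_1$ by dyadic approximations, and replace $\nu$ by a traceless dyadic approximation. The total trace stays zero. With $O(\log(R/\varepsilon))$ bits, positivity is preserved, and by \eqref{e:moves} the distance changes by at most $G/8$. Take $Q\ge8/G$ to be a common denominator, and take the threshold within $G/8$ of $\tau+G/2$.
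\end{proof}

\subsection{Matchings and interactive proofs}

We use two known results. First, a minimum-cost perfect matching in a bipartite graph with polynomially bounded integer costs can be found in polylogarithmic depth. Randomized circuits of polynomial size suffice \cite{MVV}, as do deterministic circuits of quasi-polynomial size \cite{FGT}. In the deterministic case, one adds a large multiple of the costs to the isolating weights; see Corollary 3.3 and Lemma 3.7 in the arXiv version of \cite{FGT}.

Second, consider a public-coin interactive verifier. Each nonhalting configuration has two successors, possibly equal, and either the prover or a fair coin selects one. The \emph{value} of a configuration is $1$ if it accepts and $0$ if it rejects. Otherwise it is the maximum or the mean, respectively, of its successors' values. The verifier recognizes a language if the initial value is at least $2/3$ on members and at most $1/3$ on nonmembers.

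\begin{theorem}[Fortnow and Lund \cite{FL}]\label{t:FL}
Every language in $\mathrm P$ has a public-coin verifier using polynomial time and $O(\log^2L)$ space on inputs of length $L$. Every language in $\mathrm{EXP}$ has one using exponential time and polynomial space.
\end{theorem}

\section{Algorithms and lower bounds}\label{s:alg}

\subsection{Models of Kantorovich type}

\begin{proof}[Proof of Theorems~\ref{t:parallel}(a) and~\ref{t:succinct}(a)]
Each image consists of $Q$ atoms of mass $1/Q$ in $\Omega\times\{1,\dots,k\}$. They can be listed in parallel using prefix sums. By Birkhoff's theorem, the distance is $1/Q$ times the minimum cost of a perfect matching between the two lists, with costs \eqref{e:ground}.

Approximate each cost to within $1/Q$ by a multiple of $1/Q$. This changes the answer by at most $1/Q$. After scaling, the costs are integers of size $O(Q)$, so the matching algorithms apply.

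A circuit of polylogarithmic depth can be evaluated depth-first in polylogarithmic space. For a succinct input, do this and recompute each input bit when it is needed. The space used is polynomial in the length of the succinct input.
\end{proof}

\subsection{Limits of parallelization}

\begin{proof}[Proof of Theorems~\ref{t:parallel}(b) and~\ref{t:succinct}(b)]
Take a language in P or EXP and a verifier from Theorem~\ref{t:FL}. Add a clock, so that the configuration graph is acyclic. Configurations are strings of $s$ bits, where $s=O(\log^2L)$ or $s=L^{O(1)}$, respectively. Treat invalid strings as rejecting.

Introduce a variable $y_p\in[-1,1]$ for each configuration $p$. With $p',p''$ denoting its successors, impose
\[
\begin{array}{ll}
y_p\ge\operatorname{value}(p)&\text{if $p$ halts},\\
y_p\ge y_{p'}\ \text{ and }\ y_p\ge y_{p''}&\text{if the prover chooses at $p$},\\
2y_p\ge y_{p'}+y_{p''}&\text{if the coin chooses at $p$},
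\end{array}
\]
together with $3y_{\mathrm{start}}\le1$. This is a system \eqref{e:lp} with $q=2$ and $r=2^{O(s)}$.

On a nonmember, the values of the configurations solve the system. On a member, suppose every inequality holds up to $\varepsilon$. Backward induction gives $y_p\ge\operatorname{value}(p)-r\varepsilon$ for all $p$. Hence $2-3r\varepsilon\le1+\varepsilon$, and so $\varepsilon\ge1/(3r+1)$. The system is therefore $1/(5r)$-infeasible.

Lemma~\ref{l:reduction} now reduces membership to one instance of \Eval{} with $n,Q=2^{O(s)}$. The threshold and each pixel can be computed in time $s^{O(1)}$, given random access to the input word.

For a language in EXP, this is a polynomial-time reduction to succinct \Eval. Since $\mathrm P\ne\mathrm{EXP}$ by the time hierarchy theorem, Theorem~\ref{t:succinct}(b) follows.

For a language in P, suppose \Eval{} has circuits of depth $(\log nQ)^{O(1)}$. Evaluate them depth-first, recomputing pixels on demand. This decides the language in space $s^{O(1)}=(\log L)^{O(1)}$. Thus $\mathrm P\subseteq\mathrm{polyL}$. Padding inputs to exponential length then gives $\mathrm{EXP}\subseteq\mathrm{PSPACE}$.
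\end{proof}

\subsection{Total work}

\begin{proof}[Proof of Theorem~\ref{t:time}]
We may assume $1/\varepsilon$ is an integer. Round the payoffs to multiples of $\varepsilon$, obtaining a matrix $P$. The value of this game is at most $t\in[-1,1]\cap\varepsilon\Z$ exactly when the system
\[
y\ge0,\qquad \sum_jy_j=1,\qquad \varepsilon^{-1}(Py)_i\le\varepsilon^{-1}t\quad\text{for all }i
\]
is feasible. It has the form \eqref{e:lp}, with dimension $O(r)$ and $q=O(\log(1/\varepsilon))$.

A point satisfying the system up to $\varepsilon/r$ is within $O(\varepsilon)$ of the simplex in $\ell^1$. Such a point shows that the value is at most $t+O(\varepsilon)$. So binary search with Lemma~\ref{l:reduction} finds the value to within $O(\varepsilon)$. It makes $O(\log(1/\varepsilon))$ calls to \Eval, each with $n=O(r\log(1/\varepsilon))$ and $\log Q=O(\log(r/\varepsilon))$. Each instance is built in time $n^2(\log(r/\varepsilon))^{O(1)}$. Rescaling $\varepsilon$ by a constant completes the proof.
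\end{proof}

\section{Examples}\label{s:examples}

\subsection{Color images}

Let the spatial norm be $\|\cdot\|_1$ or $\|\cdot\|_{1,2}$. If $\|\cdot\|_w$ is the $\ell^1$ norm, then $g(a)=\max_e|a_i-a_j|/(\alpha c_e)$ and $\rho_{ij}\le\alpha c_e$ on each edge. So equality holds in \eqref{e:pair}. It also holds for every $\|\cdot\|_w$ when $k=2$.

If $\|\cdot\|_w$ is Euclidean and $k\ge3$, the set $\{g\le1,\ \tr a=0\}$ is an ellipsoid of dimension at least two. It is not a polytope, so equality fails. Table~\ref{tab} gives the resulting classification.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Data&Spatial norm&Channel norm&Class\\
\hline
vector, $k=2$&$\|u\|_1$ or $\|u\|_{1,2}$&any&Kantorovich\\
vector, $k\ge3$&$\|u\|_1$ or $\|u\|_{1,2}$&$\|w\|_1$&Kantorovich\\
vector, $k\ge3$&$\|u\|_1$ or $\|u\|_{1,2}$&$\|w\|_2$&universal\\
vector, $k\ge2$&$\|u\|_2$&any&universal\\
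matrix, $k\ge2$&any of the three&any&universal\\
\hline
\end{tabular}
\caption{The models of \cite{RCLO}. The class does not depend on $\alpha$, $\mathcal G$, or $\mathbf L$.}
\label{tab}
\end{table}

For RGB images with unit edge costs and $\|w\|_2$, one can take $a_0=(\alpha/\sqrt2,0,0)$ and $\nu=(2,-1,-1)/(\sqrt2\alpha)$. Turning one unit each of green and blue into red at the same point costs $\sqrt2\,\alpha$. Doing so at separate points costs $2\sqrt{2/3}\,\alpha$, which is more. This discount is what ties the three currents together.

\subsection{Tensor images}

For $\|\cdot\|_2$ and $\|\cdot\|_{1,\mathrm{nuc}}$, our images are real, symmetric, and positive definite, with the same trace at every pixel. The lower bounds thus apply to diffusion tensor images that differ only in shape and orientation. For the entrywise norm $\|\cdot\|_1$ we use complex entries, and we make no claim about real data.

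\subsection{Discussion}

With $\|u\|_1$ and $\|w\|_1$, \Eval{} is a minimum-cost flow problem with $O(n^2)$ edges. It can be solved in randomized time $n^{2+o(1)}(\log Q)^{O(1)}$ by \cite{CKL}. By Theorem~\ref{t:time}, the same bound for RGB images with $\|w\|_2$ would compute the value of dense games in time almost linear in the size of the payoff matrix. We know of no such algorithm; compare the matrix multiplication bound of \cite{CLS}. The channel norm appeared to have little effect in the experiments of \cite{RCLO}, but here it decides which side of the dichotomy the model lies on.

Our lower bounds concern worst-case inputs and accuracy tending to zero. They do not conflict with the good performance reported in \cite{RCLO} at a fixed tolerance.

\section{Conclusions}

For the spatial norms of \cite{RCLO}, every planar model is either scalar transport on finitely many copies of the square or contains dense linear programming. For algebraic models, and unless $\mathrm{PSPACE}=\mathrm{EXP}$, this distinction determines whether polylogarithmic parallel time is possible.

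We have not classified arbitrary spatial norms. Nor do we know whether high-accuracy transport between $n\times n$ images is strictly harder than a dense linear program of dimension $n$.

\appendix
\section{Discretization}

The dual of the discrete problem in \cite{RCLO} replaces $\nabla\phi$ by forward differences, with a difference set to zero where it would leave the grid. Write $D_n$ for its optimal value on the $n\times n$ grid.

For $\|\cdot\|_1$ and $\|\cdot\|_{1,\mathrm{nuc}}$, the dual spatial norm of $(a,a')$ is $\max\{N_*(a),N_*(a')\}$. Restriction to the grid and bilinear interpolation then both preserve feasibility. So $D_n=D$ on differences of images, and Theorems~\ref{t:universal}--\ref{t:time} hold for $D_n$ unchanged.

For the other norms, Theorems~\ref{t:parallel}(b) and~\ref{t:succinct}(b) still hold for the discrete problem. Regard our images as images on a finer grid of spacing $h'=1/(n'-1)$, where $n-1$ divides $n'-1$. The bounds \eqref{e:moves} hold for $D_{n'}$, so the upper bound of Section~\ref{s:upper} and the rounding estimate of Lemma~\ref{l:reduction} remain valid.

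For the lower bound, note that all six norms are invariant under a sign change of $u_x$ or $u_y$. A feasible $\phi$ can therefore be extended by reflection and mollified at scale $\sqrt{h'}$ without losing feasibility. This changes its values by $O(\sqrt{h'})$. Its second derivatives become $O(1/\sqrt{h'})$, so its forward differences are within $O(\sqrt{h'})$ of its gradient. By symmetry and convexity, setting one difference to zero does not increase the dual norm. Dividing by $1+O(\sqrt{h'})$ thus gives a feasible grid potential, and
\[
D_{n'}(\lambda^1-\lambda^0)\ge D(\lambda^1-\lambda^0)-O(\sqrt{h'}).
\]
A suitable $n'=(nQ)^{O(1)}$ makes this error smaller than $G/16$ in Lemma~\ref{l:reduction}. The two cases are then still separated by the threshold, and the proofs of both lower bounds apply.

\end{document}
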